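\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{Generic Dijkstra on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In a network with $U$ units per edge, the generic Dijkstra algorithm
  can keep $U(U+1)/2$ labels for a vertex.  Its average complexity was
  left open.  We show that under random allocation the average is
  governed by the logarithm of the number $N$ of paths to the vertex.
  If connections are placed by random fit inside fixed blocks of
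  $\gamma$ units, the expected number of labels is $O(\gamma U(1 + \ln
  N))$ for every topology, every load, and every routing that treats
  the blocks alike.  For $\gamma = 1$ the bound is tight on
  \emph{every} acyclic network with distinct path costs and unlimited
  reach: the least favorable traffic yields $\Theta(U \min\{U, \ln
  N\})$ labels, for $N \ge 2$.  Over all networks, the best constant
  for $\gamma = 1$ is $2 \ln 2$ when $1 \ll \ln N \ll U$.  For loss
  networks with fixed routes and unaligned connections of up to $U/2$
  units, we prove the upper bound with $\gamma$ replaced by a factor
  exponential in the local load.  Neither the blocks nor the
  dependence on the load can be dropped.  For a mesh with limited
  reach and independently occupied units, we find the order of the
  average, and show that the algorithm is not optimal for a demand of
  known width.
\end{abstract}

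\section{Introduction}

A connection in an elastic optical network needs the same units on all
its edges (\emph{continuity}), and these units have to form an
interval (\emph{contiguity}).  The generic Dijkstra algorithm
\cite{jocn} handles both constraints by labeling a path with its cost
and an interval of its available units.  For every vertex it keeps the
\emph{efficient} labels, i.e., those that no other label improves.

Szcześniak, Woźna-Szcześniak and Olszewski \cite{generic} proved the
algorithm correct, and bounded the number of labels of a vertex by
$U(U+1)/2$.  They asked for the average complexity of time and memory,
for a comparison with the filtered-graphs algorithm, and whether their
algorithm is optimal.

The average is hard to get at for two reasons.  First, there can be
exponentially many paths, and they overlap.  Second, the state of an
operating network has no known distribution: a connection occupies
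many edges at once, and its route depends on the earlier connections.

Our main contribution is a pair of matching bounds that need no such
distribution.  The upper bound (Theorem \ref{t:blocks}) uses only a
symmetry of the random-fit allocation inside blocks of $\gamma$ units.
It replaces one factor of $U$ with $\gamma(1 + \ln N)$, where $N$ is
the number of paths to the vertex.  The lower bound (Theorem
\ref{t:lower}) shows, for $\gamma = 1$, that $\ln N$ is the right
parameter for each acyclic network with distinct path costs and
unlimited reach.  Up to an absolute constant, nothing else about its
topology or its costs affects the least favorable average.

We also find the best constant, treat unaligned connections in loss
networks of bounded local load, and evaluate a mesh.  On the mesh, for
a demand of known width, either of the two known algorithms can be the
faster one, and a pruning rule can beat both by a polynomial factor.
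Our upper bounds do not cover the first-fit allocation.

\section{Related works}

The filtered-graphs algorithm runs the standard Dijkstra algorithm on
the edges that have a given interval available \cite{jocn}.  It takes
up to $U$ runs for one width, and $U(U+1)/2$ runs for all widths.  The
graphs of nested intervals form a partially dynamic shortest-path
instance, for which conditional worst-case lower bounds are given in
\cite{saha}.

As far as we know, the average performance of the generic Dijkstra
algorithm has only been simulated \cite{jocn, empirical}.  In
\cite{empirical} the running time was reported to grow quadratically
with the number of vertexes, and to peak at an intermediate
utilization.  Theorem \ref{t:mesh} exhibits both effects in a simpler
traffic model.  It does not reproduce the logarithmic growth with $U$
that was also reported there.

Among $N$ independent random vectors with $d$ independent coordinates,
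$O(\log^{d-1} N)$ are maximal on average \cite{bentley}, but the labels
of overlapping paths are not independent.  The smoothed analysis of
Pareto sets \cite{beier, moitra} allows for overlapping solutions.  It
perturbs linear objectives, and gives bounds polynomial in the number
of variables.  Here the costs are arbitrary, and it is the partially
ordered resource that is random.

We borrow two ideas.  Lemma \ref{l:tail} is the union bound known in
learning theory as Occam's razor \cite{occam}, and we use it to count
configurations as in geometric random sampling \cite{clarkson}.  In
Theorem \ref{t:lower} we plant a random solution and change the
measure, as in the proof in \cite{mossel} of the spread lemma
\cite{alweiss}.  Lemma \ref{l:far} is what lets this idea work for an
arbitrary acyclic network without a logarithmic loss.

\section{Preliminaries and terminology}

\subsection{Network model}

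We follow the terminology of \cite{generic}.  The network is a directed
multigraph with $n$ vertexes and $m \ge n - 1$ edges of nonnegative
cost.  Edge $e$ has a set $\AU(e) \subseteq \Omega = [0, U)$ of
available units, and we call the family of these sets the
\emph{spectrum}.  By $\AU(p)$ we denote the units available on all
edges of path $p$.

A resource interval (RI) is a nonempty integer interval $r = [a, b)
\subseteq \Omega$, and its \emph{width} is $b - a$.  It is
\emph{inner} if $a > 0$ and $b < U$.  A path is \emph{free on} $r$ if
$r \subseteq \AU(p)$.  We let $M \le mU$ be the total number of maximal
RIs of the sets $\AU(e)$.

We fix a source $s$ and a \emph{reach} $R$, which can be infinite.  For
vertex $v \ne s$, a simple path from $s$ to $v$ is \emph{admissible} if
it costs at most $R$.  We let $N$ be the number of admissible paths,
regardless of the spectrum.  We ignore the vertexes with $N = 0$, and
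put
\begin{equation}
  H = 1 + \ln N.
\end{equation}
For instance, if admissible paths have at most $h$ edges, and
out-degrees are at most $\Delta$, then $H \le 1 + h \ln(\Delta + 1)$.

\subsection{Label}

A label of $v$ is a pair $(\cost(p), r)$, where $p$ is admissible and
free on $r$.  Label $(c, r)$ is efficient if $v$ has no other label
$(c', r')$ with $c' \le c$ and $r' \supseteq r$.  The set of efficient
labels is $P_v$.  An RI appears in at most one of them, and if it does,
we call the RI efficient too.

We sort the admissible paths by cost, and break ties in a fixed way.
By $p(r)$ we denote the first path that is free on $r$, if there is
one.  It depends only on the spectrum inside $r$.

\begin{proposition}
  If $r$ is efficient, then $p(r)$ exists and $r$ is a maximal RI of
  $\AU(p(r))$.  If the path costs are distinct, the converse holds too.
  \label{p:maximal}
\end{proposition}

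\begin{proof}
  Of the labels with RI $r$, only $(\cost(p(r)), r)$ can be efficient,
  and it is not if $p(r)$ is free on a larger RI.  Conversely, a better
  label has a larger RI, and its path is free on $r$ and costs no more
  than $p(r)$.  If the costs are distinct, that path is $p(r)$.
\end{proof}

\subsection{Exchangeable spectrum}

Let $U = \gamma B$.  We divide $\Omega$ into $B$ consecutive
\emph{blocks} of $\gamma$ units.  A permutation of the blocks acts on
all edges at once, and keeps the order of the units inside a block.

\begin{definition}
  A random spectrum is $\gamma$-exchangeable if no permutation of the
  blocks changes its distribution.
\end{definition}

This definition allows for any dependence between the edges.  For
example, start with an empty network, and take any sequence of requests
(of at most $\gamma$ units) and teardowns that is chosen in advance.
Call an RI \emph{feasible} for a request and a path if it has the
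requested width, lies inside one block, and the path is free on it.
Route a request by any rule whose outcome is unaffected by permuting
the blocks, e.g., take the cheapest path that has a feasible RI.  Then
apply \emph{random fit}: draw a feasible RI uniformly, or reject the
request if there is none.

\begin{proposition}
  After any given step of this process, the spectrum is
  $\gamma$-exchangeable.
\end{proposition}

\begin{proof}
  Permuting the blocks of the established connections leaves the next
  route unchanged, and maps its feasible RIs bijectively.  It also
  commutes with a teardown.  The empty state is invariant, and so by
  induction is the distribution of every later state.
\end{proof}

\subsection{Loss network}

Our second model has no blocks.  There are finitely many traffic
classes.  Class $i$ has a fixed route (a nonempty set of edges), a
width $w_i \le U/2$, Poisson arrivals, and exponential holding times.
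A request draws uniformly one RI of width $w_i$, and is lost unless
that RI is available on the route.  Let $z_i$ be the load that class
$i$ offers to each RI.

A \emph{connection} $c$ is a class $i$ with one of its RIs, and $z_c =
z_i$.  Two connections \emph{conflict} if they share an edge and a
unit.  In the steady state, a set of pairwise nonconflicting
connections has probability proportional to the product of their loads
\cite{kelly}.

The \emph{local load} $\kappa$ is the maximum, over connections $c$, of
the total load of the connections that conflict with $c$, including $c$
itself.  For path $p$, let $z(p)$ be the sum of $z_i$ over the classes
whose routes share an edge with $p$.  We put $\lambda = \min\{1, \max_p
z(p)\}$, where $p$ ranges over the admissible paths.

\begin{lemma}
  In the steady state the following hold.
  \begin{enumerate}
  \item Given which connections of some set are present, a connection
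    $c$ outside that set is present with probability at most $z_c$.
    Two distinct ones $c, c'$ are both present with probability at most
    $z_c z_{c'}$.
  \item No connection of a set $S$ is present with probability at most
    $\exp(-e^{-\kappa} \sum_{c \in S} z_c)$.
  \end{enumerate}
  \label{l:loss}
\end{lemma}

\begin{proof}
  Removing $c$ (or $c$ and $c'$) from a state is an injection that
  divides the weight by $z_c$ (or $z_c z_{c'}$), which gives the first
  claim.  It also shows that, given that some other connections are
  absent, $c$ is absent with probability at least $1/(1 + z_c) \ge
  e^{-z_c}$.

  Now condition on the absence of any connections other than $c$.  By
  the chain rule, all connections that conflict with $c$, including
  $c$, are absent with probability at least $e^{-\kappa}$.  Adding $c$
  to these states shows that $c$ is present with probability at least
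  $z_c e^{-\kappa}$.  The chain rule over $S$ gives the second claim.
\end{proof}

A spectrum is \emph{independent} if every unit of every edge $e$ is
unavailable with some probability $u_e$, independently.  Such a
spectrum is 1-exchangeable, and random fit produces it from a binomial
number of one-unit requests on each edge.  If all $u_e < 1$, it is also
the spectrum of a loss network with one-edge, one-unit classes of load
$u_e/(1 - u_e)$.

\section{Problem statement}

\noindent{}Given:

\begin{itemize}
\item a network with its costs, source $s$ and reach $R$,
\item a random spectrum, either exchangeable or of a loss network.
\end{itemize}

\noindent{}Find:

\begin{itemize}
\item the expected number $\Ex |P_v|$ of efficient labels,
\item the expected time and memory of the generic Dijkstra algorithm.
\end{itemize}

\subsection{The algorithm}

The algorithm retrieves labels from a queue by increasing cost, then by
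increasing lower endpoint, and then by decreasing upper endpoint.  A
label is dropped if a permanent label of its vertex includes its RI.
Otherwise the label $(c, r)$ becomes permanent.  Then, for every out
edge $e$ with $c + \cost(e) \le R$, every maximal RI of $r \cap \AU(e)$
enters the queue as a candidate of that cost.  The permanent labels are
exactly the efficient ones \cite{generic}.

The following routine implementation reduces the second question to the
first.  We write $\deg(v)$ for the out-degree.

\begin{proposition}
  Let $K = m + M + \sum_v \deg(v) |P_v|$.  The algorithm can be run in
  $O(K \log(mU))$ time and $O(K)$ memory.
  \label{p:time}
\end{proposition}

\begin{proof}
  All but at most two maximal RIs of $r \cap \AU(e)$ are maximal in
  $\AU(e)$.  Such an RI has to be queued for $e$ only once, because its
  later candidates cost no less.  For every edge we keep in search
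  trees its maximal RIs and those not yet queued, and so we produce
  $O(K)$ candidates.  For every vertex we keep in a search tree the
  inclusion-maximal RIs of its permanent labels.  They are sorted by
  both endpoints, and so testing or inserting an RI takes logarithmic
  amortized time.
\end{proof}

\section{Upper bounds}

\subsection{Intuition}

By Proposition \ref{p:maximal}, an inner RI is efficient only if its
best path is blocked on both sides.  A path that is blocked on a
fraction $x$ of the units is free on $w$ random units with probability
at most $e^{-xw}$.  Thus, whatever the costs, a path that is free on an
RI of width $w$ is unlikely to have $x$ much above $H/w$.  It is then
blocked on both sides with probability about $(H/w)^2$, and these
probabilities, capped at 1, add up to $O(H)$.

We put $g(t) = \min\{1, N e^{-t}\}$.  This function is nonincreasing,
and $\int_0^\infty g(t)\,dt = H$, so
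\begin{equation}
  \sum_{w \ge 1} g(wt) \le H/t \qquad \text{for } t > 0.
  \label{e:sum}
\end{equation}

\begin{lemma}
  Let $\theta > 0$, and let every admissible path $p$ be free on $r$
  with probability at most $e^{-\theta y_p}$, where $y_p \ge 0$.  Let
  $Y$ be the largest $y_p$ of a path free on $r$, or 0 if there is
  none.  Then $\Pr[Y > x] \le g(\theta x)$ for $x \ge 0$, and $\Ex Y^2
  \le 2H^2/\theta^2$.
  \label{l:tail}
\end{lemma}

\begin{proof}
  The first claim is the union bound.  The second follows from
  $\int_0^\infty 2t\,g(t)\,dt = H^2 + 1 \le 2H^2$.
\end{proof}

\subsection{Exchangeable spectrum}

\begin{theorem}
  For every network and every $\gamma$-exchangeable spectrum,
  \begin{equation}
    \Ex |P_v| \le 26\,\gamma\,U (1 + \ln N).
  \end{equation}
  If $\gamma = 1$, $N \to \infty$ and $\ln N = o(U)$, then
  \begin{equation}
    \Ex |P_v| \le (2 \ln 2 + o(1))\,U \ln N.
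    \label{e:sharp}
  \end{equation}
  \label{t:blocks}
\end{theorem}

\begin{proof}
  It suffices to consider a fixed spectrum whose blocks are permuted
  uniformly at random.  A block \emph{hits} path $p$ if one of its
  units is not in $\AU(p)$.  The number $y_p$ of such blocks does not
  depend on the permutation.

  The \emph{core} of an RI is the union of the whole blocks it
  includes.  At most $(2\gamma - 2)U$ RIs have an empty core, and at
  most $2U$ are not inner.  We count these $2\gamma U$ RIs as
  efficient.  Any other RI has an inner core $C$ of $w$ blocks, where
  $1 \le w \le B - 2$.  There are $j = B - w - 1$ such cores, and each
  belongs to $\gamma^2$ RIs.

  Path $p$ is free on $C$ with probability
  \begin{equation}
    \binom{B - y_p}{w} \Big/ \binom{B}{w} \le (1 - y_p/B)^w.
    \label{e:free}
  \end{equation}
  Lemma \ref{l:tail} for $C$ and $\theta = w/B$ gives $\Ex Y^2 \le
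  2(HB/w)^2$.

  Let $r$ be efficient and have core $C$.  Let $r^-$ be $C$ with the
  part of $r$ to its left, and $r^+$ be $C$ with the part to its right.
  The block to the right of $C$ hits $p(r^-)$, because otherwise this
  path, which costs no more than $p(r)$, would be free on an RI larger
  than $r$.  Likewise, the block to the left hits $p(r^+)$.  Moreover,
  if the left block does not hit $p(C)$, then $p(r^-) = p(C)$.
  Therefore one of two events occurs:
  \begin{enumerate}
  \item the left block hits $p(C)$, and the right hits $p(r^-)$,
  \item the right block hits $p(C)$, and the left hits $p(r^+)$.
  \end{enumerate}

  For the first event, we reveal the blocks of $C$, which determine $Y$
  and $p(C)$.  Next we reveal the left block, which determines
  $p(r^-)$, and then the right block.  Each of the two is uniform among
  at least $j$ remaining blocks.  At most $Y$ of these hit the path in
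  question, since that path is free on $C$.  The second event is
  symmetric.  Thus $r$ is efficient with probability at most
  \begin{equation*}
    2 \Ex Y^2 / j^2 \le \bigl(2HB/(wj)\bigr)^2 \le (6H/i)^2,
  \end{equation*}
  where $i = \min\{w, j\}$, because $\max\{w, j\} \ge B/3$.  A value of
  $i$ arises for at most two values of $w$.  These RIs therefore
  contribute at most
  \begin{equation*}
    2\gamma^2 B \sum_{i \ge 1} \min\{1, (6H/i)^2\} \le 24\,\gamma U H,
  \end{equation*}
  which proves the first bound.

  For $\gamma = 1$ we have $r = C$, and the two events coincide.  The
  inner RIs of width $w$ then contribute at most $\min\{j, \Ex Y^2/j\}$.
  Fix $0 < \varepsilon < 1$.  For $w > \varepsilon U$ we have $\Ex Y^2
  \le 2H^2/\varepsilon^2$, and the sum over $j$ is $O(\varepsilon^{-2}
  H^2 \ln(eU/H)) = o(UH)$.

  For $w \le \varepsilon U$ we have $j \ge (1 - \varepsilon)U - 1$.  By
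  (\ref{e:free}) and the union bound, $\Pr[Y > xU] \le g(-w \ln(1 -
  x))$.  By (\ref{e:sum}) and the substitution $x = 1 - e^{-t}$,
  \begin{equation*}
    \begin{split}
      \sum_w \Ex (Y/U)^2 & \le \int_0^1 \frac{2xH}{-\ln(1 - x)}\,dx\\
      & = 2H \int_0^\infty \frac{e^{-t} - e^{-2t}}{t}\,dt = 2H \ln 2.
    \end{split}
  \end{equation*}
  These widths contribute at most $(2 \ln 2 + o(1))\,UH/(1 -
  \varepsilon)$.  Since $\varepsilon$ is arbitrary, (\ref{e:sharp})
  follows.
\end{proof}

\subsection{Loss network}

\begin{theorem}
  In the steady state of a loss network,
  \begin{equation}
    \Ex |P_v| \le 1 + 6\,e^{\kappa} \lambda\,U (1 + \ln N).
  \end{equation}
  \label{t:loss}
\end{theorem}

\begin{proof}
  Let $r = [a, b)$ have width $w$.  At least $\min\{w, U - w_i + 1\}
  \ge w/2$ RIs of class $i$ meet $r$.  By Lemma \ref{l:loss}, path $p$
  is free on $r$ with probability at most $e^{-\theta z(p)}$, where
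  $\theta = w e^{-\kappa}/2$.  We define $Y$ as in Lemma \ref{l:tail},
  with $y_p = z(p)$.

  We reveal the connections that meet $r$, which determine $Y$ and
  $p(r)$.  Suppose $r$ is inner and efficient.  Then $p(r)$ shares an
  edge with a present connection whose last unit is $a - 1$, and with
  one whose first unit is $b$.  These have not been revealed, and a
  class has at most one connection of either kind.  By Lemmas
  \ref{l:loss} and \ref{l:tail}, $r$ is efficient with probability at
  most
  \begin{equation*}
    \Ex \min\{1, Y^2\} \le \int_0^\lambda 2x\,g(w x e^{-\kappa}/2)\,dx.
  \end{equation*}
  By (\ref{e:sum}), the sum over $w$ is at most $4 e^\kappa \lambda H$,
  and there are at most $U$ RIs of each width.

  An RI that is neither inner nor $\Omega$ has one neighboring unit, and
  by the same argument is efficient with probability at most $\lambda$.
  These RIs and $\Omega$ contribute at most $1 + 2\lambda U$.
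\end{proof}

Proposition \ref{p:time} now gives the average complexity.

\begin{corollary}
  Let $H$ be maximized over the vertexes.  The expected time of the
  generic Dijkstra algorithm is $O(\gamma\,mUH \log(mU))$ for a
  $\gamma$-exchangeable spectrum, and $O(e^\kappa mUH \log(mU))$ for a
  loss network.  The expected memory obeys these bounds without the
  factor $\log(mU)$.
\end{corollary}

In particular, let $\gamma$ or $\kappa$ be bounded, and let the
admissible paths have polylogarithmically many edges.  Then the time is
within a polylogarithmic factor of $mU$, the size of the bitmaps of the
spectrum.

\section{Lower bounds}

\subsection{Intuition}

For an arbitrary acyclic network, we have to load the edges so that
some path stays free on about $\ln N$ units, and yet one more unit
often blocks the cheapest such path.  A uniform load fails, because it
cuts the network at its narrow places.  Instead, we load an edge
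according to the amount of choice that a path gives up by taking it.
To keep the target reachable, we leave one random path unloaded.  That
path hides among the other free paths, and so the cheapest free path
cannot follow it closely.

\subsection{Every acyclic network}

Let $D$ be an acyclic network in which every edge lies on a path from
$s$ to $v$.  Let $\nu(t)$ be the number of paths in $D$ from vertex $t$
to $v$, and let $N_D = \nu(s)$.  For edge $e$ from $t$ to $t'$ we put
\begin{equation}
  x(e) = \ln \nu(t) - \ln \nu(t') \ge 0,
\end{equation}
and we extend $x$ additively to sets of edges.  Every path $p$ from $s$
to $v$ has $x(p) = \ln N_D$.  Hence $x(p \setminus q) = x(q \setminus
p)$ for any two of them.  The next lemma says that few paths are close
to a given one.

\begin{lemma}
  For every path $p$ from $s$ to $v$ in $D$,
  \begin{equation}
    \sum_q \exp\bigl(-\tfrac{3}{2}\,x(p \setminus q)\bigr) \le
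    \sqrt{N_D},
  \end{equation}
  where $q$ ranges over all such paths.
  \label{l:far}
\end{lemma}

\begin{proof}
  Let $s = t_0, \ldots, t_k = v$ be the vertexes of $p$, and let $\nu_i
  = \nu(t_i)$.  Let $Z_i$ be the sum of $\exp(-\frac{3}{2} x(q
  \setminus p))$ over the paths $q$ from $t_i$ to $v$.  We prove $Z_i
  \le \sqrt{\nu_i}$ by downward induction.

  \textbf{Basis.} $Z_k = \nu_k = 1$.

  \textbf{Inductive step.} A path from $t_i$ starts either with the
  edge of $p$ or with a \emph{detour}, which takes another edge and ends
  when it first returns to $p$.  By acyclicity, it returns at some $t_j$
  with $j > i$.  The detour has no edge of $p$, and its value of $x$ is
  $\ln(\nu_i/\nu_j)$.  If there are $d_j$ detours to $t_j$, then
  \begin{equation*}
    \nu_i = \nu_{i+1} + \sum_{j > i} d_j \nu_j.
  \end{equation*}
  Since $\nu_{i+1} \ge \nu_j$, we get $\nu_j \le \nu_i/2$ whenever $d_j
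  > 0$.  Therefore
  \begin{equation*}
    \begin{split}
      Z_i & = Z_{i+1} + \sum_{j > i} d_j (\nu_j/\nu_i)^{3/2} Z_j\\
      & \le \sqrt{\nu_{i+1}} + \sum_{j > i} d_j \nu_j^2 / \nu_i^{3/2}\\
      & \le \sqrt{\nu_{i+1}} + \frac{\nu_i - \nu_{i+1}}{2\sqrt{\nu_i}}
      \le \sqrt{\nu_i},
    \end{split}
  \end{equation*}
  where the last step uses the concavity of the square root.
\end{proof}

\begin{theorem}
  Let $U \ge 3$.  Let a network have an acyclic subnetwork $D$ with
  $N_D \ge 2$ paths from $s$ to $v$, all admissible and of distinct
  costs.  Then for some independent spectrum
  \begin{equation}
    \Ex |P_v| \ge c_0\,U \min\{U, \ln N_D\},
  \end{equation}
  where $c_0 > 0$ is an absolute constant.
  \label{t:lower}
\end{theorem}

\begin{proof}
  We remove from $D$ the edges that lie on no path from $s$ to $v$, and
  put $u_e = 1$ outside $D$.  Let $W = \lceil \ln N_D \rceil \le 2 \ln
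  N_D$, and $\tau = 1/(4W)$.  We draw uniformly a path $q$ from $s$ to
  $v$ in $D$.  We put $u_e = 0$ on $q$, and $u_e = 1 - e^{-\tau x(e)}$
  on the other edges of $D$.

  Let $r$ be an inner RI of width $w \le W$.  Let $F$ be the set of the
  edges that have $r$ available, and $p_F = p(r)$ the cheapest path in
  $F$, which exists because $q \subseteq F$.  Let $\mu$ be the
  distribution that keeps every edge $e$ of $D$ independently with
  probability $e^{-\tau w x(e)}$.  Given $q$, set $F$ is distributed as
  $\mu$ conditioned on including $q$.  That event has probability
  $N_D^{-\tau w} \ge N_D^{-1/4}$ for every $q$.  Hence a pair $(q, F)$
  with $q \subseteq F$ has probability at most $N_D^{-3/4} \mu(F)$.

  Let $X = x(p_F \setminus q)$.  Path $p_F$ depends on $F$ only, so we
  can sum over $q$ first and apply Lemma \ref{l:far}:
  \begin{equation*}
    \Ex e^{-3X/2} \le \sum_F N_D^{-3/4} \mu(F) \sqrt{N_D} \le N_D^{-1/4}.
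  \end{equation*}
  By the Jensen inequality, $\Ex X \ge (\ln N_D)/6$, and so $\Ex \tau X
  \ge 1/48$.

  Given $q$ and $F$, each of the two units next to $r$ is unavailable on
  $p_F$ with probability $1 - e^{-\tau X}$, independently.  This is at
  least $\tau X/2$, because $\tau X \le 1/4$.  Only the paths of $D$
  can be free, so Proposition \ref{p:maximal} shows that $r$ is
  efficient with probability at least $\Ex (\tau X/2)^2 \ge 96^{-2}$.

  There are at least $\frac{1}{2}(U - 1)\min\{W, U - 2\}$ such RIs,
  which gives the bound on average over $q$.  We fix a path $q$ that
  attains at least the average.  For a fixed $q$ the spectrum is
  independent.
\end{proof}

Theorems \ref{t:blocks} and \ref{t:lower}, with $|P_v| \le U(U+1)/2$,
give our main result.

\begin{corollary}
  Take any acyclic network with unlimited reach and $U \ge 3$, in which
  the $N \ge 2$ paths from $s$ to $v$ have distinct costs.  The maximum
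  of $\Ex |P_v|$ over the 1-exchangeable spectra is
  \begin{equation}
    \Theta(U \min\{U, \ln N\}),
  \end{equation}
  with absolute constants.  An independent spectrum attains this order.
\end{corollary}

\subsection{The constant}

\begin{proposition}
  The constant $2 \ln 2$ in (\ref{e:sharp}) cannot be lowered, even for
  independent spectra.
\end{proposition}

\begin{proof}
  Fix $0 < \varepsilon < 1$, and let $W = \lfloor (\ln N)/\varepsilon
  \rfloor$.  We join $s$ to $v$ with $N$ parallel edges of distinct
  costs, and split them by increasing cost into $W$ groups of at least
  $\lfloor N/W \rfloor$ edges.  In group $w$ we put $u_e = 1 - N^{-(1 -
  \varepsilon)/w}$, which decreases with $w$.

  Let $r$ be an inner RI of width $w \le W$.  An edge of group $w$ is
  free on $r$ with probability $N^{\varepsilon - 1}$.  So, with
  probability $1 - o(1)$ uniformly in $w$, path $p(r)$ exists and is in
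  one of the first $w$ groups.  By Proposition \ref{p:maximal}, and
  since $W = o(U)$,
  \begin{equation*}
    \Ex |P_v| \ge (1 - o(1))\,U \sum_{w \le W}
    \bigl(1 - N^{-(1 - \varepsilon)/w}\bigr)^2.
  \end{equation*}
  The sum divided by $\ln N$ tends to $\int_0^{1/\varepsilon} (1 -
  e^{-(1 - \varepsilon)/y})^2\,dy$.  As $\varepsilon \to 0$, this tends
  to $\int_0^\infty (1 - e^{-t})^2 t^{-2}\,dt = 2 \ln 2$.
\end{proof}

\section{Failing examples}

First fit can reach every spectrum: fill the edges with one-unit
connections, and tear some of them down.  The worst case can also arise
under random allocation, as the next two examples show.  In both, the
reach is unlimited, and the only edges that leave $s$ are parallel edges
to $v$.  Thus $\ln N = O(\log U)$, and yet $\Ex |P_v| = \Theta(U^2)$.

\begin{proposition}
  There are loss networks with $N \le U^5$ and $\Ex |P_v| =
  \Theta(U^2)$.
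\end{proposition}

\begin{proof}
  For every $w \le U/2$, we take $U^4$ edges $e$ of cost $w$ from $s$ to
  $v$, each with its own edge $f$ that enters $s$.  One class has route
  $\{f, e\}$, width 1 and load $z$.  Another has route $\{f\}$, width
  $w$ and load $z^w/U^4$.

  In the limit $z \to \infty$, edge $f$ is full, and $\AU(e)$ is the
  union of the RIs of the second class.  A state with $j$ such RIs has
  relative weight $U^{-4j}$, and these weights add up to at most 2.
  With probability at least $1 - 1/U$, no edge has two such RIs.  A
  given RI of width at most $U/2$ is the only one of some edge with
  probability at least $1 - e^{-1/2}$.  If both events occur, that RI
  is efficient.  A large finite $z$ therefore suffices.
\end{proof}

\begin{proposition}
  Without blocks, random fit can yield $\Ex |P_v| = \Theta(U^2)$ with
  $N \le U^2$, for a fixed sequence of requests with fixed routes and
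  widths 1 and 2.
\end{proposition}

\begin{proof}
  We make random fit compute.  A \emph{register} is an edge, and it
  stores its set of unavailable units.  A route can visit several
  vertex-disjoint registers by means of connecting edges of its own.
  Edges from $s$ to $v$ are used only at the end of a route.

  Issue $U$ one-unit requests through registers that store $A$ and
  $A'$, and through two empty ones.  This writes $\Omega \setminus (A
  \cup A')$ into both empty registers.  Thus we can copy sets and
  evaluate any Boolean expression of them.

  A two-unit request on an empty register writes a uniform pair $J$ of
  adjacent units.  A two-unit request through a register that stores
  $\Omega \setminus (J \setminus A)$ and through an empty one writes $J$
  if $J \cap A = \emptyset$, and nothing otherwise.  So we can compute
  the union of $A$ with those pairs that meet $A$.  We draw $U^2$
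  pairs, which include all $U - 1$ possible ones with probability $1 -
  o(1)$.  That union is then $A$ together with its neighboring units.

  We draw one more pair, and split it into units $y$ and $y'$ with a
  one-unit request.  Adding neighbors $i$ times to $\{y\}$ and to
  $\{y'\}$, and taking the differences, gives the unit $i$ steps beyond
  $y$ and the unit $i$ steps beyond $y'$.  For all $0 \le i, j < U/4$,
  we compute the RI that extends the pair by $i$ units beyond $y$ and by
  $j$ units beyond $y'$.  We write its complement into an edge from $s$
  to $v$ of cost $i + j + 1$.  With probability $1/2 - o(1)$, all these
  RIs fit in $\Omega$, and then all are efficient.
\end{proof}

\section{Comparison on a mesh}

\subsection{The number of labels}

The \emph{mesh} has the $n = (2k + 1)^2$ integer points of $[-k, k]^2$
as vertexes, the source at the origin, and reach $R = k$.  Neighbors
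are joined by a \emph{link}, i.e., two opposite edges with the same
available units.  Edge costs are in $[1, 2]$, and different simple
paths from $s$ to a vertex have different costs.  Every unit of every
link is unavailable with probability $u$, independently.

\begin{theorem}
  For $1/U \le u \le 1/4$ and large enough $k$, the expected total
  number of efficient labels in the mesh is
  \begin{equation}
    \Theta(nU \min\{un, 1/u\}),
  \end{equation}
  with absolute constants.
  \label{t:mesh}
\end{theorem}

\begin{proof}
  \textbf{Upper bound.} The mesh is a loss network with $\kappa \le
  1/3$, $\lambda \le 2uk$ and $N \le 5^k$.  Theorem \ref{t:loss} gives
  $O(unU)$ labels per vertex.

  For the other bound, at most $3U/u$ RIs have width up to $3/u$.  On an
  RI of width $w > 3/u$, the expected number of free nonempty simple
  paths from $s$ is at most $\sum_{h \ge 1} (4e^{-uw})^h \le 8e^{-uw}$.
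  These RIs add at most $8U/u$ labels, apart from the label of $s$.

  \textbf{Lower bound.} In the percolation on the square lattice that
  keeps a link with probability $3/4$, the origin is connected to any
  given $v$ with probability bounded away from 0 \cite{grimmett}.  There
  is also a constant $\rho \ge 1$ such that the probability that they
  are connected, but by no path of at most $\rho|v|_1$ links, decays
  exponentially in $|v|_1$ \cite{antal}.

  Take any of the $\Theta(n)$ vertexes with $k/(4\rho) \le |v|_1 \le
  k/(2\rho)$, and any of the $\Theta(U/u)$ inner RIs $r$ of width at
  most $1/(4u)$.  A link has $r$ available with probability at least
  $3/4$.  So, with probability bounded away from 0, some path to $v$ of
  at most $k/2$ links is free on $r$.  It stays in the mesh and is
  admissible.  Path $p(r)$ then exists and has at least $|v|_1$ links.
  By Proposition \ref{p:maximal}, $r$ is efficient with conditional
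  probability at least $(1 - (1 - u)^{|v|_1})^2 = \Theta(\min\{u^2 n,
  1\})$.
\end{proof}

The average is thus quadratic in $n$ for $u \le n^{-1/2}$.  If $U \ge
\sqrt{n}$, it peaks at $\Theta(n^{3/2}U)$, for $u$ of order $n^{-1/2}$.

\subsection{A shortcoming and its correction}

Suppose the demand has a known width $w$.  We then need $p([j, j + w))$
for every vertex and every \emph{start} $j \le U - w$.  The generic
Dijkstra algorithm keeps a label unless a single better label exists,
even if several cheaper labels together cover all its starts.

The correction is to let a label carry a range of starts.  A retrieved
label loses the starts already settled for its vertex.  Each remaining
maximal range becomes a permanent label, and is intersected with the
ranges of starts allowed by every out edge.  For each start, this is
the standard Dijkstra algorithm on its filtered graph, and so the
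result is exact.  We claim no novelty for this rule, only for its
analysis, in which both $H$ and $\kappa$ disappear.

\begin{theorem}
  Take a loss network with positive edge costs, in which different
  simple paths from $s$ to a vertex have different costs.  Let $\lambda$
  be maximized over the vertexes.  The corrected algorithm keeps on
  average at most $1 + 2\lambda U$ permanent labels per vertex, and its
  expected time is $O((\Ex M + m + \lambda m U) \log(mU))$.
  \label{t:pruned}
\end{theorem}

\begin{proof}
  If one path is the cheapest for both starts $j$ and $j + 1$, then so
  is each of its prefixes.  By induction along the path, both starts
  stay in one permanent label.  It suffices to bound the probability
  that the cheapest path, or its existence, differs for the two starts.

  We reveal the connections that meet both RIs.  Let $p$ be the cheapest
  admissible path that shares no edge with the present ones.  If there
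  is no such path, neither start has one.  Otherwise $p$ is the cheapest
  for both, unless it shares an edge with a present connection whose
  last unit is $j$ or whose first unit is $j + w$.  By Lemma
  \ref{l:loss}, this has probability at most $2\lambda$.

  The permanent ranges of a vertex are disjoint, and so are the allowed
  ranges of an edge.  Hence the number of candidates of an edge is at
  most the sum of their numbers.  With the settled starts kept as merged
  ranges in a search tree, a candidate or a permanent label takes
  logarithmic amortized time.
\end{proof}

Consider a one-unit demand on the mesh, with all vertexes as targets.
The filtered-graphs algorithm settles $\Theta(nU)$ vertexes on average,
by the percolation estimate above.  The generic Dijkstra algorithm keeps
fewer labels than that for $u \ll 1/n$, but more for $1/n \ll u \ll 1$,
by a factor of up to order $\sqrt{n}$.

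Since $\Ex M = O(nuU)$, the corrected algorithm takes $O(nU \min\{1,
u\sqrt{n}\} \log(nU))$ expected time.  It never loses to either
algorithm by more than a logarithmic factor.  For $u = 1/n$ and $U \ge
n$, it beats both by a factor of order at least $\sqrt{n}/\log(nU)$.

\section{Conclusion}

Under random fit inside blocks of bounded size, and in loss networks of
bounded local load, a vertex has on average $O(U(1 + \ln N))$ efficient
labels.  For 1-exchangeable spectra we have found the best constant
when $1 \ll \ln N \ll U$.  We have also found the order of the least
favorable average for every acyclic network with distinct path costs
and unlimited reach.  For a demand of known width, the generic Dijkstra
algorithm is not optimal on average.

Two questions remain.  For a network with cycles, our upper bound counts
all admissible paths, while the lower bound counts those of an acyclic
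subnetwork, and we do not know which is closer to the truth.  We also do
not know the average under first fit with Poisson traffic, where the
symmetry we used is absent.

\end{document}
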